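# The price of equal weights in contextual chance-constrained programming under decision-dependent uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** **Problem definition:** Liu, Wang, Yan and Zhang (2026) approximate decision-dependent chance-constrained programs with Contextual Cluster Weights (CCW), which evaluate each decision on an equally weighted cluster of past observations. We ask how much decision accuracy equal weights sacrifice when the clusters are designed as well as possible. **Methodology/results:** We answer this up to logarithmic factors for a service-level problem with three times differentiable regression functions. Let $d$ be the joint dimension of the context and the uncertainty-affecting decision. Smoothly tapered weights attain the minimax error $N^{-2/(d+6)}$. The best error of convex clusters is $N^{-2/(d+7)}$. The best error of arbitrary clusters is $N^{-2/(d+20/3)}$. The lower bounds cover every quasi-polynomial collection of clusters formed without the observed costs. They rest on a dimension-free bound on the Gaussian surface area of the partition "which subset has the largest average?" **Managerial implications:** Equal weights cost one extra dimension for ordinary neighborhoods, and at least two thirds of a dimension after any such redesign. Tapering removes the loss and still allows pre-calculation.

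**Key words:** Contextual Optimization, Decision-dependent Uncertainty, Chance Constraints, Minimax Rates, Gaussian Surface Area

## 1. Introduction

A firm observes a context $x$ and makes two decisions. The first, $z$, changes the distribution of an operating cost $Y$ (net of revenue) and of a demand $D$. The second, a capacity $q$, affects neither. With shortage penalty $b\ge0$ and risk level $\alpha\in(0,1/2]$, the firm solves

$$
\min_{|z|\le 1/2,\ q\in\mathbb R}\ L(z,q)=\mathbb E\big[Y+q+b(D-q)^+\mid z,x\big]
\quad\text{s.t.}\quad \mathbb P(D\le q\mid z,x)\ge1-\alpha. \tag{1}
$$

This is among the simplest programs with the structure studied by Liu et al. (2026): two kinds of decisions and a nested chance constraint. Their method pre-calculates a cluster of observations for each candidate $z$, solves the sample problem on each cluster, and selects the best candidate. They prove consistency and present equal weighting as a deliberate design choice. We determine what that choice costs.

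Two difficulties arise. First, uniform estimation error does not determine decision error. A decision depends on *differences* between the estimates at nearby candidates. Equal weights can change only by admitting or dropping whole observations, which makes these differences noisy. Second, CCW is a large class. Clusters may be random, disconnected, of unequal sizes, and unrelated at neighboring decisions. A limit theorem for one window says nothing about the rest of the class.

We make three contributions.

First, we bound how often the winning cluster can change as the data drift, for an arbitrary family of clusters (Propositions 1 and 2).

Second, we deduce lower bounds for the whole class (Theorem 1).

Third, we match them (Theorem 2). The optimal clusters are not convex: they combine a dense core with thin random halos at many scales. The resulting rates, up to logarithmic factors, are as follows.

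| Class of procedures | Best worst-case decision error | Attained by |
|---|---|---|
| All procedures | $N^{-2/(d+6)}$ | tapered weights |
| Equal weights, arbitrary clusters | $N^{-2/(d+20/3)}$ | multiscale clusters |
| Equal weights, convex clusters | $N^{-2/(d+7)}$ | balls |

Section 2 reviews related work, and Section 3 defines the procedures. Section 4 states the lower bounds, and Section 5 constructs the matching rules. Section 6 translates the rates into regret, and Section 7 concludes. Proofs are in the Electronic Companion.

## 2. Relevant Literature

### 2.1. Contextual optimization

Weighted sample average approximation, including its decision-dependent form, is due to Bertsimas and Kallus (2020). Liu et al. (2026) single out the equal-weight subclass, which contains nearest neighbors (kNN), tree leaves (CART) and fixed-radius balls (LSA). Their guarantee for the resulting decision has no rate. Sun and Yu (2026) prove consistency for residual-based alternatives. Shen and Liu (2025) obtain rates when fresh data can be collected during optimization.

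The closest lower bound we know for a class of weights is that of Hong, Huang and Li (2026). With exogenous uncertainty, they show that nonnegative covariate-based weights cannot beat regret $N^{-4/(d_x+4)}$, however smooth the problem. The obstruction found here is different, because it separates equal weights from other nonnegative weights.

### 2.2. Locating an optimum from noisy data

It is classical that a box kernel locates a mode less accurately than a smooth kernel. In one dimension the rates are $N^{-1/4}$ (Chernoff 1964) and $N^{-2/7}$ (Parzen 1962, Eddy 1980). Kim and Pollard (1990) explain the underlying cube-root behavior. The minimax exponent $2/(d+6)$ is also standard (Stone 1980, Tsybakov 1990). With only two derivatives, kNN mode estimators are already rate-optimal up to logarithms (Dasgupta and Kpotufe 2014).

Our bounds for balls and tapered weights adapt these classical rates to (1). To our knowledge, the class-wide lower bounds, the exponent $2/(d+20/3)$, and the rule attaining it are new.

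Proposition 1 is related to Nazarov's $O(\sqrt{\log M})$ bound on the Gaussian surface area of *one* polytope with $M$ facets (see Klivans et al. 2008). We need the total area of $M$ polytopes. It can also be read as a dimension-free relative of the isolation lemma (Mulmuley et al. 1987, Beier and Vöcking 2006). Its proof uses two standard tools, Gaussian integration by parts and the level-one inequality. Converting such a bound into a count of breakpoints is familiar from smoothed analysis.

## 3. Preliminaries

The data are $(\xi_i,Y_i,D_i)$, $i\le N$, where $\xi_i=(t_i,x_i)\in\mathbb R^d$ records a past decision $t_i$ and its context. The current context is $x=0$. Decision $z$ therefore corresponds to the point $ze$, where $e=(1,0,\dots,0)$.

Given weights $w_i\ge0$ summing to one, let $\hat F(q)=\sum_iw_i\mathbb I\{D_i\le q\}$. The approximate value of a candidate is

$$
\hat V=\min_q\Big\{\sum_iw_i\big[Y_i+q+b(D_i-q)^+\big]:\ \hat F(q)\ge1-\alpha\Big\}. \tag{2}
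$$

The objective has right derivative $1-b(1-\hat F(q))$. Its smallest feasible minimizer, which we always use, is thus

$$
\hat q=\inf\{q:\hat F(q)\ge\tau\},\qquad \tau=\max\{1-\alpha,\,1-1/b\}\in[1/2,1).
$$

**Definition 1 (Cluster rule).** A cluster rule of size $M$ has three steps.

1. From the $\xi_i$ and external randomness, it forms a library $\mathcal F$ of at most $M$ nonempty subsets of $\{1,\dots,N\}$.
2. It retains a nonempty subfamily and attaches a decision $z(C)$ to each retained cluster $C$. This step may also use the demands $D_i$.
3. It solves (2) with weights $u_C=\mathbf 1_C/|C|$ for each retained cluster, and returns $(z(C),\hat q(C))$ for a cluster of least value.

The rule is *convex* if every cluster equals $\{i:\xi_i\in Q\}$ for some convex set $Q$.

Decisions sharing a cluster tie in (2), and $z(C)$ is their representative. The definition therefore covers continuous decision sets. The kNN and LSA rules are convex with $M\le(N+1)^{d+1}$. So is any axis-parallel tree grown on the $\xi_i$ and $D_i$, with $M\le(N+1)^{2d}$.

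The costs $Y_i$ enter only in step 3. Some restriction of this kind is necessary, since otherwise a rule could compute an efficient estimate first and offer it as its only candidate.

## 4. Asymptotic Results

### 4.1. Assumptions

**Assumption 1 (Sampling).** The $\xi_i$ are uniform on $[-1,1]^d$, and

$$Y_i=\mu(\xi_i)+\epsilon_i,\qquad D_i=\nu(\xi_i)+\eta_i,$$

where $\epsilon_i,\eta_i$ are standard normal. All the $\xi_i,\epsilon_i,\eta_i$ are independent. The same conditional laws apply in (1).

Write $\Phi,\varphi$ for the normal distribution and density functions, and $a=\Phi^{-1}(\tau)\ge0$. The best capacity for $z$ is $q(z)=\nu(ze)+a$. Its cost is

$$V(z)=L(z,q(z))=\mu(ze)+\nu(ze)+\text{constant}.$$

**Assumption 2 (Smoothness).** The functions $\mu,\nu$ are $C^3$, with all partial derivatives of orders $0$ to $3$ bounded by a fixed $B\ge4$.

**Assumption 3 (Growth).** For some $|z^*|\le1/4$, we have $V(z)-V(z^*)\ge(z-z^*)^2/4$ on $[-1/2,1/2]$.

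An *instance* is a pair $(\mu,\nu)$ satisfying these assumptions. With $q^*=q(z^*)$, the error of a procedure is

$$\mathrm{err}=\max\{|\hat z-z^*|,\ |\hat q-q^*|\}.$$

Positive constants $c,K$ depend only on $d,B,b,\alpha$ and may change between lines.

### 4.2. The geometry of cluster selection

Equal weights enter the lower bound through one lemma.

**Lemma 1 (Two clusters).** Let $C\ne C'$ satisfy $1\le|C|\le|C'|$, and put $v=u_C-u_{C'}$.

1. $\|v\|_1\le2|C|\,\|v\|_2^2$.
2. There is a unit vector $r$ such that $\langle r,v\rangle\ge\|v\|_2/\sqrt2$ and $\langle r,u_C-u_{C''}\rangle\ge0$ for every nonempty $C''$.

Take at most $M\ge2$ distinct clusters with arbitrary real offsets $o_C$. Let $\mathcal R_C$ be the set of $y\in\mathbb R^N$ at which $C$ maximizes $o_C+\langle u_C,y\rangle$, and discard cells with empty interior. Let $S_{CC'}$ be the integral of the standard Gaussian density over $\mathcal R_C\cap\mathcal R_{C'}$, with respect to $(N-1)$-dimensional measure.

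**Proposition 1 (Total surface area).** For an absolute constant $K_1$,

$$\sum_{\{C,C'\}}S_{CC'}\le S:=K_1(\log M)^{3/2}.$$

For general nonnegative weights the total area can be of order $M$. Already with two observations, weights $(w,1-w)$ and suitable offsets cut the plane into $M$ parallel strips whose boundaries all pass near the origin.

Now let the data drift along $y=\epsilon+s\ell$, $0\le s\le T$, where $\epsilon$ is standard Gaussian and $\ell\in\mathbb R^N$ is fixed. A *switch* is a change of winner, say from $C$ to $C'$. Its *steepness* is $|\langle v,\ell\rangle|/\|v\|_2$, where $v=u_{C'}-u_C$.

**Proposition 2 (Switches).** The expected number of switches of steepness at most $A$ is at most $ATS$. Moreover, with $k=\min\{|C|,|C'|\}$ and $\bar\ell=\max_{i\in C\cup C'}|\ell_i|$, every switch satisfies

$$
\text{steepness}^2\le2k\bar\ell\,|\langle v,\ell\rangle|\le4k\bar\ell^{\,2}. \tag{3}
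$$

Shallow switches are thus rare. By (3), each steep switch consumes part of the limited range of $\langle u_C,\ell\rangle$. An accurate rule, however, must switch often to follow a moving optimum.

### 4.3. Lower bounds

**Theorem 1 (The price of equal weights).** Let $M=M_N\ge N$ satisfy $\log M=N^{o(1)}$. For all large $N$, every cluster rule of size $M$ has an instance on which, with probability at least $1/2$,

$$\mathrm{err}\ge c\,(N\log^3M)^{-2/(d+20/3)}.$$

Every convex cluster rule of size $M$ has an instance on which, with probability at least $1/2$,

$$\mathrm{err}\ge c\,(N\log^3M)^{-2/(d+7)}.$$

For comparison we record the classical benchmark.

**Proposition 3 (All procedures).** For all large $N$, every procedure has an instance on which $\mathrm{err}\ge cN^{-2/(d+6)}$ with probability at least $1/3$.

## 5. Solution Framework

We write $\lesssim$ and $\tilde O$ for bounds that hold up to a factor $K(\log N)^K$, uniformly over instances and candidates.

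### 5.1. Linearization of the approximate value

Fix $\gamma\in[0,1]$ and set

$$\rho=N^{-1/(d+6+\gamma)},\qquad\delta=\rho^2,\qquad k=N\rho^d\ge\delta^{-3}.$$

A *profile* is a probability density $W$ on $\{u\in\mathbb R^d:|u|\le1/2\}$ such that, for a fixed constant $K_0$,

$$
W\le K_0\rho^{-d},\qquad\int uW=0,\qquad\int|u|^2W\lesssim\delta. \tag{4}
$$

A *candidate* is a pair $(z,W)$ with $z\in\delta\mathbb Z\cap[-1/3,1/3]$. Put $W^z(\xi)=W(\xi-ze)$. The candidate's weights are $w_i=\omega_i/\sum_j\omega_j$, where either

$$
\omega_i=\rho^dW^z(\xi_i)/K_0\quad\text{(graded)},\qquad\text{or}\qquad
\omega_i=\mathbb I\{U_i\le\rho^dW^z(\xi_i)/K_0\}\quad\text{(thinned)}.
$$

The $U_i$ are independent uniform variables on $(0,1)$, shared by all candidates. Thinned weights are equal weights on a cluster.

With $\Lambda=(1-b(1-\tau))/\varphi(a)\ge0$, define

$$X_z=Y+q(z)+b(D-q(z))^++\Lambda\big(\tau-\mathbb I\{D\le q(z)\}\big),$$

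$$f(z,u)=\mathbb E[X_z\mid\xi=ze+u],\qquad G(z,W)=\int f(z,u)W(u)\,du.$$

**Lemma 2 (Linearization).** The function $f$ has bounded derivatives up to order three, and $\partial_{u_1}^2f(z,0)\ge V''(z)$. Every profile satisfies

$$
|G(z,W)-V(z)|+|\partial_zG(z,W)-V'(z)|\lesssim\delta. \tag{5}
$$

Fix at most $\exp(K\log^2N)$ candidates, all graded or all thinned. With probability $1-o(1)$, all their weights are well defined, and all candidates $(z,W),(z',W')$ satisfy

$$
|\hat q-q(z)|+|\hat V-V(z)|\lesssim\delta, \tag{6}
$$

$$
|(\hat V-G)-(\hat V'-G')|\lesssim\delta^2+\delta|z-z'|+\sqrt{\Delta/k}. \tag{7}
$$

Here $\Delta=\rho^d\|W^z-W'^{z'}\|_2^2$ for graded weights and $\Delta=\|W^z-W'^{z'}\|_1$ for thinned weights.

### 5.2. Three rules

Fix a smooth even probability density $\psi$ on $\mathbb R^d$ that is positive exactly on the open unit ball. Put $\psi_r(u)=r^{-d}\psi(u/r)$. Each rule pairs every grid value of $z$ with every listed profile and minimizes $\hat V$. Candidates with no weight are dropped; if none remains, the rule uses the whole sample.

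**Tapered rule** ($\gamma=0$). Use graded weights with $W=\psi_\rho$.

**Ball rule** ($\gamma=1$). Use thinned weights with $W$ uniform on the ball of radius $\rho$ and $K_0=\rho^d\max W$. This is LSA.

**Multiscale rule** ($\gamma=2/3$). Let $r_j=2^j\rho$, let $J$ be the first index with $r_J\ge\rho^{2/3}$, and set

$$H=r_J,\qquad R=H^2\log N,\qquad \pi_j=\frac{R\log N}{r_j},\qquad A_j=\frac H{r_j},\qquad\zeta_j=-\partial_1\psi_{r_j}.$$

For each $s\in(\delta\mathbb Z\cap[-R,R])^J$, put $P(s)=\sum_{j=1}^Js_j^2/(2A_j)$ and use thinned weights with

$$
W_s=\psi_\rho+\sum_{j=0}^J\pi_j(\psi_{2r_j}-\psi_\rho)+\sum_{j=1}^Js_j(\zeta_j-\zeta_{j-1})+P(s)\,\partial_1^2\psi_H. \tag{8}
$$

The first sum places thin halos around a core. The variables $s_j$ tilt neighboring halos in opposite directions, and the last term makes large tilts costly. The optimizer can then move the center of a cluster by exchanging a few distant observations instead of many nearby ones, which introduces less noise.

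This is a cluster rule of size $\exp(O(\log^2N))$. To have literally one cluster per decision, as in CCW, perturb the attached decisions by distinct amounts smaller than $\delta$.

**Theorem 2 (Matching upper bounds).** With probability $1-o(1)$, uniformly over instances:

1. the tapered rule has $\mathrm{err}\lesssim N^{-2/(d+6)}$;
2. the multiscale rule has $\mathrm{err}\lesssim N^{-2/(d+20/3)}$;
3. the ball rule has $\mathrm{err}\lesssim N^{-2/(d+7)}$.

Theorems 1 and 2 and Proposition 3 establish the table in Section 1.

## 6. Illustrative Example: Newsvendor Regret

Suppose $b\alpha>1$, so that the newsvendor's critical fractile exceeds the required service level. Put $\Gamma(y)=y+b\,\mathbb E(\eta-y)^+$. Then $\Gamma'(a)=0$, $\Gamma''=b\varphi>0$, and

$$L(z,q)-L(z^*,q^*)=V(z)-V(z^*)+\Gamma(a+q-q(z))-\Gamma(a).$$

Regret therefore lies between $c\min\{\mathrm{err}^2,1\}$ and $K\,\mathrm{err}^2$. Without a context ($d=1$), the three optimal regret rates are $N^{-4/7}$, $N^{-12/23}$ and $N^{-1/2}$.

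In any dimension, reaching regret $\varepsilon$ takes $\varepsilon^{-1/4}$ times more data with convex clusters than with tapered weights, up to logarithms. For arbitrary clusters the factor is $\varepsilon^{-1/6}$. Tapered weights can also be pre-calculated, and their capacity subproblem is still solved by a single quantile.

When the chance constraint binds, the theorems still describe decision error. Cost is then first order in the capacity error, so this translation into regret does not apply.

## 7. Conclusion

For problem (1), equal weights cost one dimension with convex clusters and two thirds of a dimension with arbitrary clusters. The multiscale rule shows that the second figure is exact; the practical remedy is to taper.

The lower bounds extend to every problem class containing our instances. The upper bounds are proved only for the Gaussian model with uniform design. We have not treated trees trained on the cost itself or exponentially large libraries, and we have not determined the exact logarithmic factors.

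## References

- Beier R, Vöcking B (2006) Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.* 35.
- Bertsimas D, Kallus N (2020) From predictive to prescriptive analytics. *Management Sci.* 66.
- Boucheron S, Bousquet O, Lugosi G (2005) Theory of classification: A survey of some recent advances. *ESAIM Probab. Stat.* 9.
- Chernoff H (1964) Estimation of the mode. *Ann. Inst. Statist. Math.* 16.
- Dasgupta S, Kpotufe S (2014) Optimal rates for k-NN density and mode estimation. *NeurIPS*.
- Eddy WF (1980) Optimum kernel estimators of the mode. *Ann. Statist.* 8.
- Hong LJ, Huang W, Li X (2026) Contextual decision making: Predictive or generative. arXiv:2610.32584.
- Kim J, Pollard D (1990) Cube root asymptotics. *Ann. Statist.* 18.
- Klivans A, O'Donnell R, Servedio R (2008) Learning geometric concepts via Gaussian surface area. *FOCS*.
- Liu X, Wang S, Yan K, Zhang Z-H (2026) Solving contextual chance-constrained programming under decision-dependent uncertainty. arXiv:2602.07286.
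- Mulmuley K, Vazirani U, Vazirani V (1987) Matching is as easy as matrix inversion. *Combinatorica* 7.
- Parzen E (1962) On estimation of a probability density function and mode. *Ann. Math. Statist.* 33.
- Shen B, Liu J (2025) Learning-based surrogate method for stochastic optimization under decision-dependent uncertainty with adaptive random designs. arXiv:2505.07298.
- Stone CJ (1980) Optimal rates of convergence for nonparametric estimators. *Ann. Statist.* 8.
- Sun H, Yu X (2026) Contextual stochastic optimization with decision-dependent uncertainty via nonparametric learning. arXiv:2607.11714.
- Tsybakov AB (1990) Recursive estimation of the mode of a multivariate distribution. *Probl. Inf. Transm.* 26.

---

# Electronic Companion: Proofs

We use two standard facts.

**John's theorem.** Every convex body in $\mathbb R^d$ contains an ellipsoid whose $d$-fold dilation about its center contains the body.

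**Relative VC inequality** (a consequence of Boucheron et al. 2005, Theorem 5.1). With probability $1-o(1)$, every ellipsoid $E$ satisfies

$$
\tfrac12N\,\mathbb P(\xi\in E)-K\log N\le\#\{i:\xi_i\in E\}\le2N\,\mathbb P(\xi\in E)+K\log N. \tag{EC.1}
$$

## EC.1. Proof of Lemma 1

Let $k=|C|$, $k'=|C'|$ and $j=|C'\setminus C|\ge1$. The vector $v$ sums to zero and is negative exactly on $C'\setminus C$. Direct calculation gives

$$\|v\|_1=\frac{2j}{k'},\qquad\|v\|_2^2=\frac{|C\triangle C'|}{kk'},\qquad j\le|C\triangle C'|\le2j.$$

Part 1 follows.

For part 2, take $r_0=(j/k)\mathbf 1_C-\mathbf 1_{C'\setminus C}$. It attains its largest entry at every index of $C$, so $\langle r_0,u_C\rangle\ge\langle r_0,u_{C''}\rangle$ for all $C''$. Also

$$\|r_0\|_2^2=\frac{j(j+k)}k,\qquad\langle r_0,v\rangle=\frac{j(j+k)}{kk'}.$$

The squared cosine between $r_0$ and $v$ is therefore at least $(j+k)/(2k')$. This is at least $1/2$ because $j+k=|C\cup C'|\ge k'$. Normalize $r_0$. ∎

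## EC.2. Proof of Proposition 1

Let $\epsilon$ be standard Gaussian. Put $p_C=\mathbb P(\epsilon\in\mathcal R_C)$ and $m_C=\mathbb E[\epsilon\mid\epsilon\in\mathcal R_C]$. By Jensen's inequality,

$$\exp(|m_C|^2)\le\mathbb E\big[\exp\langle m_C,\epsilon\rangle\mid\epsilon\in\mathcal R_C\big]\le\exp(|m_C|^2/2)/p_C.$$

Hence $|m_C|^2\le2\log(1/p_C)$.

The cells are polyhedra that tile $\mathbb R^N$. On its interface with $\mathcal R_{C'}$, the cell $\mathcal R_C$ has inward normal $n_{CC'}=(u_C-u_{C'})/\|u_C-u_{C'}\|_2$. The divergence theorem gives

$$
p_Cm_C=\sum_{C'\ne C}S_{CC'}\,n_{CC'}. \tag{EC.2}
$$

Take the inner product with $m_C$ and sum over $C$:

$$
\sum_{\{C,C'\}}S_{CC'}\langle n_{CC'},m_C-m_{C'}\rangle=\sum_Cp_C|m_C|^2\le2\log M. \tag{EC.3}
$$

Each inner product on the left is the sum of the distances of $m_C$ and $m_{C'}$ from the hyperplane on which $C$ and $C'$ tie. We bound one of these distances from below.

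Label the pair so that $|C|\le|C'|$, and take $r$ from Lemma 1. Every line parallel to $r$ meets $\mathcal R_C$ in the empty set or in a half-line $\{\langle y,r\rangle\ge\theta\}$. On that half-line, the distance from the tie hyperplane is at least $(\langle y,r\rangle-\theta)/\sqrt2$.

A standard normal variable conditioned to exceed $\theta$ has mean $\lambda(\theta)=\varphi(\theta)/(1-\Phi(\theta))$. The function $(\lambda(\theta)-\theta)(1+\lambda(\theta))$ is continuous and positive, with limits $+\infty$ at $-\infty$ and $1$ at $+\infty$. So it is bounded below by an absolute constant.

Under the law of $\epsilon$ given $\epsilon\in\mathcal R_C$, the threshold $\theta$ is a function of the component of $\epsilon$ orthogonal to $r$, and $\mathbb E\lambda(\theta)=\langle m_C,r\rangle$. Jensen's inequality now yields

$$\langle n_{CC'},m_C-m_{C'}\rangle\ge\frac{\mathbb E[\lambda(\theta)-\theta]}{\sqrt2}\ge\frac c{1+|m_C|}.$$

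If $p_C\ge M^{-4}$, the right side is at least $c/\sqrt{\log M}$. By (EC.3), these pairs have total area at most $K(\log M)^{3/2}$.

If $p_C<M^{-4}$, take the inner product of (EC.2) with $r$. Every term on the right is nonnegative, so

$$S_{CC'}\le\sqrt2\,p_C|m_C|\le2\sqrt{p_C}\le2M^{-2}.$$

These pairs have total area at most $1$. All constants in this proof are absolute. ∎

## EC.3. Proof of Proposition 2

Almost surely the path meets each tie hyperplane at most once. The winner is then unique except at finitely many $s$, and each pair switches at most once.

A switch between $C$ and $C'$ requires $\epsilon\in(\mathcal R_C\cap\mathcal R_{C'})-[0,T]\ell$. By a change of variables, this event has probability

$$|\langle n_{CC'},\ell\rangle|\int_0^TS_{CC'}(s)\,ds,$$

where $S_{CC'}(s)$ is the area for the offsets $o_C+s\langle u_C,\ell\rangle$. Sum over the pairs of steepness at most $A$ and apply Proposition 1 for each $s$.

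For (3), combine $|\langle v,\ell\rangle|\le\bar\ell\|v\|_1$ with Lemma 1(1) and $\|v\|_1\le2$. ∎

## EC.4. Proof of Theorem 1

Take $\gamma=2/3$ for general rules and $\gamma=1$ for convex rules. In this proof, define $\rho$ by

$$NS^2\rho^{d+6+\gamma}=c_0,$$

where $c_0$ is a small constant chosen at the end. Put $\delta=\rho^2$ and $H=\rho^{2/3}$. Call the rule *successful* if $\mathrm{err}\le\delta$. It suffices to find an instance with success probability at most $1/2$.

**Step 1: The instances.** Fix a smooth odd function $\chi$ that equals the identity on $[-1,1]$, is constant on $[2,\infty)$, and has $0\le\chi'\le1$. Put $\chi_H(t)=H\chi(t/H)$. Then

$$
|\chi_H(t)|\le\min\{|t|,2H\},\qquad|t-\chi_H(t)|\le t^2/H. \tag{EC.4}
$$

Let $T=H^2/\|\chi'''\|_\infty$ and $I=\lfloor\rho/(2T)\rfloor$. For large $N$ we have $\rho/4\le IT\le\rho/2$. For $\theta\in\{0,2T,\dots,2(I-1)T\}$ and $s\in[0,T]$, set

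$$\nu(\xi)=|\xi|^2/d,\qquad\mu(\xi)=t^2/2-\theta t-s\chi_H(t)-\nu(\xi).$$

For large $N$, Assumption 2 holds and $V''\ge1/2$. The optimum is $z^*=\theta+s\le\rho$, so Assumption 3 holds and $q^*\le a+\delta$.

The parameters form $I$ segments, one for each $\theta$. Use the same $\xi_i,\epsilon_i,\eta_i$ and external randomness for all of them. The retained clusters and the values $z(C),\hat q(C)$ then do not depend on $(\theta,s)$ or on $\epsilon$.

**Step 2: Useful large clusters are local.** Call a retained cluster *admissible* if $\hat q(C)\le a+2\delta$. Success requires an admissible cluster. Call a cluster *large* if $|C|\ge k_0:=\delta^{-2}\log M$. Write $\operatorname{av}_C$ for an average over $C$.

The library is independent of $\eta$. By Hoeffding's inequality and a union bound, with probability at least $1-1/M$, every large $C\in\mathcal F$ satisfies

$$\hat F_C(a+2\delta)\le\operatorname{av}_C\Phi(a+2\delta-\nu(\xi_i))+\delta.$$

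Let $\mathcal E$ be the event that this holds, that (EC.1) holds, and that the $\xi_i$ are in general position. Then $\mathbb P(\mathcal E)=1-o(1)$. From now on, condition on everything except $\epsilon$, and assume $\mathcal E$.

For $y\in[0,1]$ we have $\Phi(a+2\delta-y)\le\tau+\delta-cy$. Admissibility means $\hat F_C(a+2\delta)\ge\tau$. So every large admissible cluster satisfies

$$
\operatorname{av}_C|\xi_i|^2\le K\rho^2. \tag{EC.5}
$$

At least half of its points thus lie in a ball of radius $K\rho$ about the origin. Since $N\rho^d\gg\log N$, (EC.1) gives

$$
|C|\le KN\rho^d. \tag{EC.6}
$$

Let $\ell_i=\chi_H(t_i)$. We claim that every large admissible cluster also satisfies

$$
\max_{i\in C}|\ell_i|\le K\rho^\gamma. \tag{EC.7}
$$

For $\gamma=2/3$ this follows from (EC.4). For a convex rule, take the John ellipsoid $E$ of the convex hull of the cluster points in the ball above. Its $d$-fold dilation contains at least $|C|/2\gg\log N$ sample points. By (EC.1), $\operatorname{vol}(E)\ge c|C|/N$.

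For any $i\in C$, the ellipsoid $(E+\xi_i)/2$ lies in the convex hull of the cluster, and hence in the cube. By (EC.1) it contains at least $c|C|$ sample points. By convexity they all belong to $C$, and each has norm at least $(|\xi_i|-K\rho)/2$. Then (EC.5) forces $|\xi_i|\le K\rho$, with a larger $K$. This proves (EC.7).

**Step 3: The winner has little room to move.** If no cluster is admissible, the rule always fails. Otherwise, let $C^\circ(\theta,s)$ be the admissible cluster of least value. It maximizes

$$o_C+\langle u_C,\,-\epsilon+\theta\mathbf t+s\ell\rangle,\qquad\mathbf t=(t_1,\dots,t_N),$$

where the offsets do not depend on $\theta,s,\epsilon$. Put $\sigma(C)=\langle u_C,\ell\rangle$. Along each segment $\sigma(C^\circ)$ is nondecreasing, because it is the slope of a maximum of affine functions of $s$.

By (EC.4) and (EC.5), large admissible clusters satisfy

$$
|\sigma(C)|\le K\rho,\qquad|\langle u_C,\mathbf t\rangle-\sigma(C)|\le K\rho^2/H=KH^2. \tag{EC.8}
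$$

Suppose large clusters $C$ and $C'$ win at $(\theta,s)$ and $(\theta',s')$, with $\theta'>\theta$. Adding their optimality inequalities gives

$$\langle u_{C'}-u_C,\ (\theta'-\theta)\mathbf t+(s'-s)\ell\rangle\ge0.$$

Since $|s'-s|\le(\theta'-\theta)/2$, (EC.8) implies $\sigma(C')\ge\sigma(C)-KH^2$.

For each segment that has a large winner, let $\sigma^-$ and $\sigma^+$ be the least and greatest values of $\sigma$ among its large winners. The value $\sigma^+$ of one such segment exceeds the value $\sigma^-$ of the next by at most $KH^2$. Telescoping gives

$$
\sum_{\text{segments}}(\sigma^+-\sigma^-)\le K\rho+KIH^2\le K\rho. \tag{EC.9}
$$

**Step 4: Counting switches.** Let $A=1/(20\delta S)$. By Proposition 2, the expected number of switches of $C^\circ$ with steepness at most $A$, over all segments, is at most $IATS$.

If either cluster in a switch is not large, (3) bounds its squared steepness by $16k_0H^2$. This is below $A^2$ for large $N$, because $H^2\log^4M\to0$.

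Every switch steeper than $A$ therefore joins two large clusters. By (3), (EC.6) and (EC.7), it raises $\sigma$ by at least $cA^2/(N\rho^{d+\gamma})$. By (EC.9), there are at most $KN\rho^{d+1+\gamma}/A^2$ such switches.

**Step 5: Conclusion.** Success requires $|z(C^\circ)-\theta-s|\le\delta$. On an interval where $C^\circ$ is constant, this holds on a set of length at most $2\delta$. The number of these intervals is $I$ plus the number of switches. Averaged uniformly over the segments, the conditional success probability is thus at most

$$\frac{2\delta}{IT}\Big(I+IATS+\frac{KN\rho^{d+1+\gamma}}{A^2}\Big)\le\frac{2\delta}T+\frac1{10}+KNS^2\rho^{d+6+\gamma}.$$

The first term is $O(\rho^{2/3})$. The last equals $Kc_0$, where $K$ does not depend on $c_0$. Choose $c_0$ so that $Kc_0\le1/10$. Including the complement of $\mathcal E$, the average success probability is at most $1/5+o(1)$. Some instance therefore has success probability at most $1/2$. ∎

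## EC.5. Proof of Proposition 3

Let $\rho=N^{-1/(d+6)}$ and $\nu=0$. Fix a smooth compactly supported $g$ with $g(\xi)=t$ near the origin. Compare

$$\mu_0=t^2/2\qquad\text{and}\qquad\mu_1=\mu_0-c\rho^3g(\xi/\rho).$$

For small $c$ and large $N$ both are instances, with optima $0$ and $c\rho^2$. The Kullback–Leibler divergence between the two samples is at most $Kc^2N\rho^{d+6}=Kc^2$. By Pinsker's inequality, their total variation distance is at most $1/3$ for small $c$. Every procedure therefore errs by at least $c\rho^2/2$, with probability at least $1/3$, on one of them. ∎

## EC.6. Proof of Lemma 2

**Deterministic part.** We have

$$f(z,u)=\mu(ze+u)+q(z)+\Psi\big(\nu(ze+u)-\nu(ze)\big),$$

$$\Psi(y)=b\,\mathbb E(y+\eta-a)^++\Lambda(\tau-\Phi(a-y)).$$

The function $\Psi$ is smooth, with $\Psi'(0)=1$ and $\Psi''(0)=(b+\Lambda a)\varphi(a)\ge0$. Hence $f$ has bounded derivatives up to order three, $f(z,0)=V(z)$, and $\partial_{u_1}^2f(z,0)\ge V''(z)$.

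By (4) and Taylor's theorem, $\int gW=g(0)+\tilde O(\delta)$ whenever $g$ has bounded second derivatives. Applying this to $f(z,\cdot)$ and $\partial_zf(z,\cdot)$ gives (5).

**Concentration.** Suppose i.i.d. variables $Z_i$ satisfy $\mathbb E|Z_i|^p\le p!\,K^p\rho^dv$ for all integers $p\ge2$. Bernstein's inequality gives, with failure probability at most $2\exp(-\log^3N)$,

$$
\frac1k\Big|\sum_i(Z_i-\mathbb EZ_i)\Big|\lesssim\sqrt{v/k}+1/k. \tag{EC.10}
$$

We use this at most $\exp(K\log^2N)$ times, so all uses hold together with probability $1-o(1)$. In particular,

$$\sum_i\omega_i=\bar k\,(1+\tilde O(k^{-1/2})),\qquad \bar k=k/(2^dK_0).$$

**The quantile.** Apply (EC.10) to $\omega_i\mathbb I\{D_i\le q(z)\}$ with $v=1$. This gives $\hat F(q(z))=\tau+\tilde O(\delta)$.

For $|y|\le1$, apply it with $v=|y|$ to $\omega_i$ times the indicator that $D_i$ lies between $q(z)$ and $q(z)+y$. The corresponding population increment is

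$$y\int\varphi\big(q(z)-\nu(ze+u)\big)W(u)\,du+O(y^2)=\varphi(a)y+\tilde O(|y|\delta+y^2).$$

Since $\sqrt{|y|/k}\le\sqrt{|y|\delta^3}\le y^2+\delta^2$, we obtain

$$\hat F(q(z)+y)-\hat F(q(z))=\varphi(a)y+\tilde O(y^2+\delta^2).$$

This holds first on a grid of mesh $\delta^2$, and then for all $|y|\le1$ by monotonicity. Consequently

$$\hat q-q(z)=\frac{\tau-\hat F(q(z))}{\varphi(a)}+\tilde O(\delta^2)=\tilde O(\delta).$$

Between $q(z)$ and $\hat q$, the objective in (2) has slope $1-b(1-\tau)+\tilde O(\delta)$. Hence

$$\hat V=\sum_iw_iX_{z,i}+\tilde O(\delta^2).$$

**The value.** The variable $\Xi=\bar k^{-1}\sum_i\omega_i(X_{z,i}-G)$ is centered, and it is $\tilde O(k^{-1/2})$ by (EC.10). Replacing the random denominator by $\bar k$ thus costs $\tilde O(1/k)$, so

$$\hat V-G=\Xi+\tilde O(\delta^2).$$

With (5), this completes the proof of (6).

For two candidates, split the summands of $\bar k(\Xi-\Xi')$ as

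$$(\omega_i-\omega_i')(X_{z,i}-G)+\omega_i'(X_{z,i}-X_{z',i}-G+G').$$

In the first term, $|\omega_i-\omega_i'|\le1$ and $\mathbb E(\omega_i-\omega_i')^2\le K\rho^d\Delta$. The other factor has uniformly sub-Gaussian tails given $(\xi_i,U_i)$. So (EC.10) applies with $v=\Delta$.

In the second term the bracket is bounded. By (5) and the bounded density of $D_i$, its conditional second moment is $\lesssim|z-z'|+\delta^2$. So (EC.10) bounds its centered contribution by

$$\tilde O\Big(\sqrt{\delta^3|z-z'|}+\delta^2\Big)\lesssim\delta^2+\delta|z-z'|.$$

This proves (7). ∎

## EC.7. Proof of Theorem 2

We work on the event of Lemma 2 and consider any minimizing candidate. By (6) and the Lipschitz continuity of $q(\cdot)$, it suffices to prove $|\hat z-z^*|\lesssim\delta$.

### The tapered and ball rules

Let $z'$ be the grid point nearest $z^*$, and put $y=|\hat z-z'|$.

- For the tapered rule, $\Delta\le Ky^2/\rho^2$ and $k=\rho^{-6}$. Hence $\sqrt{\Delta/k}\le K\delta y$.
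- For the ball rule, $\Delta\le Ky/\rho$ and $k=\rho^{-7}$. Hence $\sqrt{\Delta/k}\le K\sqrt{\delta^3y}\le K(\delta^2+\delta y)$.

In both cases, optimality together with (5) and (7) gives $V(\hat z)-V(z')\lesssim\delta^2+\delta y$. Also $V(z')-V(z^*)\le K\delta^2$. Assumption 3 then gives

$$|\hat z-z^*|^2\lesssim\delta^2+\delta|\hat z-z^*|,$$

so $|\hat z-z^*|\lesssim\delta$.

### The multiscale rule

Here $H^3\asymp\delta$, $kH\asymp\delta^{-3}$ and $J=O(\log N)$. The number of candidates is $\exp(O(\log^2N))$.

**Step 1: Each $W_s$ is a profile.** It integrates to one and is supported in the ball of radius $2H$. Its mean is zero, because $\int u\zeta_j=e$ for every $j$ and the other terms are even.

The coefficient of $\zeta_j$ in (8) has magnitude at most $2R$, and $|\zeta_j|\le K\psi_{2r_j}/r_j$. Also $P(s)\le R^2$ and $|\partial_1^2\psi_H|\le K\psi_{2H}/H^2$. For large $N$, the last two terms of (8) are therefore together bounded in magnitude by $\sum_j\pi_j\psi_{2r_j}$. Since $\sum_j\pi_j\lesssim H^2/\rho\to0$,

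$$0\le W_s\le\psi_\rho+2\sum_j\pi_j\psi_{2r_j}\le K_0\rho^{-d}.$$

The second moment is at most $\rho^2+8\sum_j\pi_jr_j^2\lesssim\rho^2+H^3\lesssim\delta$. So (4) holds.

**Step 2: The objective separates.** Write $G(z,s)=G(z,W_s)$. Integration by parts gives

$$G(z,s)=G(z,0)+\sum_{j=1}^J\Big[\beta_j(z)s_j+\frac{\kappa(z)s_j^2}{2A_j}\Big],$$

where

$$\beta_j=\int\partial_{u_1}f\cdot(\psi_{r_j}-\psi_{r_{j-1}})=O(r_j^2),\qquad\kappa=\int\partial_{u_1}^2f\cdot\psi_H\ge V''(z)-KH.$$

Let $(\hat z,\hat s)$ be the selected candidate. By (6) and Assumption 3, $|\hat z-z^*|\lesssim\sqrt\delta$. Assumption 3 also gives $V''(z^*)\ge1/2$. For large $N$, therefore, $V''\ge1/3$ between $\hat z$ and $z^*$, and $\kappa=\kappa(\hat z)\in[1/4,K]$.

**Step 3: Each tilt is nearly stationary.** The $j$th bracket is minimized at $s_j^\circ=-A_j\beta_j(\hat z)/\kappa=O(H^2)$, which lies well inside $[-R,R]$. Put $y=|\hat s_j-s_j^\circ|$.

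Replace $\hat s_j$ by the grid point nearest $s_j^\circ$. This lowers $G$ by at least $\kappa(y^2-\delta^2)/(2A_j)$. Since

$$\|\partial W_s/\partial s_j\|_1\le K/r_j+KR/H^2\lesssim1/r_j,$$

the change has $\Delta/k\lesssim(y+\delta)A_j\delta^3$. Optimality and (7) imply

$$y^2/A_j\lesssim\delta^2+\sqrt{(y+\delta)A_j\delta^3}.$$

As $A_j\ge1$, this gives $y\lesssim A_j\delta\le H\rho$. Hence, for large $N$,

$$
|\partial_{s_j}G(\hat z,\hat s)|=\kappa y/A_j\lesssim\delta,\qquad|\hat s_j|\le R/2\qquad(1\le j\le J). \tag{EC.11}
$$

**Step 4: The decision can move with little noise.** For $h=\pm\delta$, let

$$(z',s')=(\hat z+h,\ \hat s+h(1,\dots,1)).$$

By (EC.11) and Step 2, this is a candidate. The change in tilts telescopes:

$$W_{s'}-W_{\hat s}=h(\zeta_J-\zeta_0)+(P(s')-P(\hat s))\,\partial_1^2\psi_H.$$

The last term has $L^1$ norm at most $KR\delta/H^2\lesssim\delta$.

For the translation, Taylor's theorem gives

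$$\|\psi_\rho(\cdot-he)-\psi_\rho-h\zeta_0\|_1\le K\delta^2/\rho^2=K\delta.$$

The rest of the profile satisfies

$$\|\partial_1(W_{s'}-\psi_\rho)\|_1\le K\Big(\sum_j\frac{\pi_j}\rho+\sum_j\frac R{r_j^2}+\frac{R^2}{H^3}\Big)\lesssim\frac{H^2}{\rho^2}\asymp\frac1H.$$

Thus $W_{s'}(\cdot-he)-W_{s'}=h\zeta_0$ up to an $L^1$ error of $\tilde O(\delta/H)$.

When the two changes are added, the terms in $\zeta_0$ cancel. Since $\|h\zeta_J\|_1\le K\delta/H$, the two candidates have $\Delta\lesssim\delta/H$, and so $\sqrt{\Delta/k}\lesssim\delta^2$.

**Step 5: Conclusion.** By (EC.11) and Step 2, $G(\hat z,s')-G(\hat z,\hat s)=\tilde O(\delta^2)$. By (5),

$$G(z',s')-G(\hat z,s')=hV'(\hat z)+\tilde O(\delta^2).$$

Optimality, (7) and Step 4 now give

$$0\le\hat V(z',s')-\hat V(\hat z,\hat s)=hV'(\hat z)+\tilde O(\delta^2).$$

This holds for both signs of $h$, so $|V'(\hat z)|\lesssim\delta$. Finally, $V'(z^*)=0$ and $V''\ge1/3$ between $\hat z$ and $z^*$. Hence $|\hat z-z^*|\lesssim\delta$. ∎
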